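# Learning large-margin halfspaces with malicious noise by shifting a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that $\gamma$-margin halfspaces in $\mathbf{R}^n$ can be learned to accuracy $1-\varepsilon$ in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ under malicious noise of rate $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$. We give a short, self-contained proof. The algorithm is one pass of the Perceptron with angles in place of inner products, and the main step is one application of Cauchy–Schwarz to a shifted Gaussian. The proof needs no boosting, polynomial approximation, convex optimization or uniform convergence.

A separate short argument shows that the same algorithm, given more examples, tolerates the higher rate $\Theta(\varepsilon\gamma\log(1/\gamma))$.

## 1 Introduction

A margin makes a halfspace easy to learn from correct examples, as the classical analysis of the Perceptron shows [3, 14]. How many corrupted examples an efficient learner can withstand is much less well understood.

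We work in Valiant's *malicious noise* model [17], as formulated in [12]. The target is $f(\mathbf{x})=\mathrm{sign}(\mathbf{w}\cdot\mathbf{x})$ for an unknown unit vector $\mathbf{w}\in\mathbf{R}^n$. An unknown distribution $\mathcal{D}$ on the unit ball is supported on points with $|\mathbf{w}\cdot\mathbf{x}|\ge\gamma$. Each call to the example oracle is, independently of the past, *clean* with probability $1-\eta$ and *noisy* otherwise. A clean call returns $(\mathbf{x},f(\mathbf{x}))$ for a fresh draw $\mathbf{x}\sim\mathcal{D}$. A noisy call returns any point of the ball with any label in $\{-1,1\}$, chosen by an adversary who knows $f$, $\mathcal{D}$, the learner's state and all earlier examples. An algorithm *learns to accuracy $1-\varepsilon$*, where $0<\varepsilon<1$, if with probability at least $1/2$ its output $h:\mathbf{R}^n\to\{-1,1\}$ satisfies
$$\mathrm{err}(h):=\Pr_{\mathbf{x}\sim\mathcal{D}}[h(\mathbf{x})\ne f(\mathbf{x})]\le\varepsilon .$$

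The ordinary Perceptron tolerates noise of rate $\Theta(\varepsilon\gamma)$ [15]. The main theorem of Long and Servedio [12] was the first to exceed this rate in polynomial time.

**Our results.** We give a simpler proof of that theorem, with an explicit constant. Logarithms are natural.

**Theorem 1 (Long and Servedio [12])** *For $\gamma<1/7$, halfspaces with margin $\gamma$ can be learned to accuracy $1-\varepsilon$ in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ under malicious noise of any rate $\eta\le\frac1{16}\varepsilon\gamma\sqrt{\log(1/\gamma)}$.*

The whole proof is in Sections 2 and 3. Section 4, which is not needed for Theorem 1, proves the following strengthening.

**Theorem 2, informally** *With a larger polynomial number of examples, the same algorithm tolerates malicious noise of rate $\Theta(\varepsilon\gamma\log(1/\gamma))$.*

**Our approach.** For a vector $\mathbf{g}$, look at the examples on which our algorithm erred. Let $V(\mathbf{g})$ be the number of them that the halfspace $\mathrm{sign}(\mathbf{g}\cdot\mathbf{x})$ gets right, minus the number it gets wrong. After $T$ rounds, the Perceptron rule ensures that $\mathbf{E}[V(\mathbf{g})^2]\le T$ for a standard Gaussian $\mathbf{g}$.

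Now move the mean of $\mathbf{g}$ to $s\mathbf{w}$. Each clean mistake contributes $\Omega(s\gamma)$ to the mean of $V$, while each noisy one subtracts at most $1$. By Cauchy–Schwarz, that mean is at most $e^{s^2/2}\sqrt T$. For $s=\sqrt{\log(1/\gamma)}$, polynomially many rounds make this negligible compared with $T$. So each noisy example pays for only $O(1/(s\gamma))$ clean mistakes.

**Related work.** The proof in [12] builds a weak learner from majority votes of random halfspaces, extending an idea of Balcan and Blum (see [4]). It needs a binomial anticoncentration estimate, a test to choose among candidate votes, a smooth boosting theorem and a VC bound. We keep the idea that random halfspaces leaning toward $\mathbf{w}$ are informative, but such halfspaces appear only in our analysis. None of those four ingredients remains.

The closest earlier proof is that of Birnbaum and Shalev-Shwartz [2], who obtain the same tolerance with a kernel method and also treat online learning. The plan of using a kernel, and comparing the learner with a bounded function that is steep near the hyperplane, comes from them and from Shalev-Shwartz, Shamir and Sridharan [16]. That approach embeds the data in a space of monomials, represents the steep function by a polynomial or power series, and estimates a weighted sum of its coefficients. The steep function implicit in our proof is the error function, which already appears in [16]. Our simplification is to pair it with a kernel for which it is just an average of $\pm1$-valued features. Its boundedness is then automatic, and one Gaussian integral replaces the monomial embedding, the expansion and the coefficient estimates.

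The individual tools are standard. They are the kernel Perceptron [1], the formula for the probability that a random hyperplane separates two points [8], the associated arc-cosine kernel [5], and stopping an online learner at a random time [9]. Gaussians shifted along a weight vector are familiar from PAC-Bayesian margin bounds [11, 13].

Section 4 does use the power series method of [2, 16], with a different comparison function. We have not found Theorem 2 in the literature. For the analogous agnostic problem, Daniely, Linial and Shalev-Shwartz [6] record $\sqrt{\log(1/\gamma)}$ as the best known gain, and show that efficient kernel-based surrogate-loss minimization can gain at most a polylogarithmic factor.

The second result of [12], a lower bound for minimizing convex proxies over linear functions on $\mathbf{R}^n$, is not reproved here. It does not apply to our algorithm, whose hypotheses need not be halfspaces.

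## 2 The algorithm for Theorem 1

We may assume that all points are unit vectors. Indeed, the learner and its hypothesis can replace each $\mathbf{x}\neq\mathbf{0}$ by $\mathbf{x}/\|\mathbf{x}\|$, and $\mathbf{0}$ by a fixed unit vector. Clean points keep their labels and their margins do not decrease. We set $\mathrm{sign}(0)=1$.

For unit vectors $\mathbf{x},\mathbf{x}'$ at angle $\theta\in[0,\pi]$, let $K(\mathbf{x},\mathbf{x}')=1-2\theta/\pi$. Algorithm $A_T$ starts with an empty set $M$ of mistakes. In each round $t=1,\dots,T$, it

- forms the hypothesis $h_t(\mathbf{x})=\mathrm{sign}\big(\sum_{i\in M}y_iK(\mathbf{x}_i,\mathbf{x})\big)$ from the current $M$; and
- draws $(\mathbf{x}_t,y_t)$ from the oracle, adding $t$ to $M$ if $h_t(\mathbf{x}_t)\ne y_t$.

It then outputs one of $h_1,\dots,h_T$, chosen uniformly at random.

Let $C$ be the number of clean rounds in the final set $M$, and let $N$ be the total number of noisy rounds. The goal of this section is the following inequality, which holds whatever the adversary does.

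**Lemma 1** *Let $\gamma<1/7$ and $\rho=\frac12\gamma\sqrt{\log(1/\gamma)}$. Every run of $A_T$ satisfies $\rho C-N\le\sqrt{T/\gamma}$.*

### 2.1 A second moment bound

Fix a run, and define
$$V(\mathbf{g})=\sum_{t\in M}y_t\,\mathrm{sign}(\mathbf{g}\cdot\mathbf{x}_t).$$
For the rest of Section 2, the only randomness is a standard Gaussian vector $\mathbf{g}\in\mathbf{R}^n$.

**Lemma 2** $\ \mathbf{E}[V(\mathbf{g})^2]=\sum_{i,t\in M}y_iy_tK(\mathbf{x}_i,\mathbf{x}_t)\le T$.

**Proof:** For unit vectors $\mathbf{x},\mathbf{x}'$ at angle $\theta$, the signs of $\mathbf{g}\cdot\mathbf{x}$ and $\mathbf{g}\cdot\mathbf{x}'$ differ with probability $\theta/\pi$. This is clear if $\mathbf{x}'=\pm\mathbf{x}$. Otherwise the projection of $\mathbf{g}$ onto their plane has a uniform direction, and the signs differ on two arcs of length $\theta$. So the product of the signs has mean $K(\mathbf{x},\mathbf{x}')$, which gives the equality.

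When a round $t$ joins $M$, the double sum changes by $1+2y_t\sum_{i\in M,\,i<t}y_iK(\mathbf{x}_i,\mathbf{x}_t)$. This is at most $1$, because $h_t(\mathbf{x}_t)\ne y_t$. ∎

### 2.2 Proof of Lemma 1

Put $s=\sqrt{\log(1/\gamma)}$. We bound $\mathbf{E}[V(\mathbf{g}+s\mathbf{w})]$ from both sides.

The density of $\mathbf{g}+s\mathbf{w}$ relative to that of $\mathbf{g}$ is $L(\mathbf{g})=e^{s\mathbf{w}\cdot\mathbf{g}-s^2/2}$, and $\mathbf{E}[L(\mathbf{g})^2]=e^{s^2}=1/\gamma$. By Cauchy–Schwarz and Lemma 2,
$$\mathbf{E}[V(\mathbf{g}+s\mathbf{w})]=\mathbf{E}[V(\mathbf{g})L(\mathbf{g})]\le\sqrt{T/\gamma}.\tag{1}$$

On the other hand, each $y_t\,\mathbf{g}\cdot\mathbf{x}_t$ is distributed as a standard normal variable $Z$, so
$$\mathbf{E}[V(\mathbf{g}+s\mathbf{w})]=\sum_{t\in M}\mathbf{E}\big[\mathrm{sign}(Z+s\,y_t\,\mathbf{w}\cdot\mathbf{x}_t)\big].\tag{2}$$
A noisy round contributes at least $-1$. A clean round has $y_t\,\mathbf{w}\cdot\mathbf{x}_t\ge\gamma$, so it contributes at least
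$$\mathbf{E}[\mathrm{sign}(Z+s\gamma)]=\Pr[|Z|\le s\gamma]\ge s\gamma/2=\rho .$$
The inequality holds because $s\gamma\le\sqrt\gamma<1/2$ and the normal density exceeds $1/4$ on $[-1/2,1/2]$. Thus (2) is at least $\rho C-N$, and (1) completes the proof. ∎

## 3 Proof of Theorem 1: from clean mistakes to accuracy

It remains to average over runs. We state this step for a general $\rho$ so that Section 4 can reuse it.

**Lemma 3** *Let $0<\rho\le1$ and $\eta\le\varepsilon\rho/8$. If every run of $A_T$ satisfies $\rho C-N\le\varepsilon\rho T/4$, then $A_T$ learns to accuracy $1-\varepsilon$.*

**Proof:** The history before round $t$ determines $h_t$. Given that history, round $t$ is a clean mistake with probability $(1-\eta)\,\mathrm{err}(h_t)$. Summing over $t$ gives $\mathbf{E}[C]=(1-\eta)T\,\mathbf{E}[\mathrm{err}(h)]$, where $h$ is the output. Since $\mathbf{E}[N]=\eta T$,
$$\mathbf{E}[\mathrm{err}(h)]\le\frac{\eta+\varepsilon\rho/4}{(1-\eta)\rho}\le\frac{3\varepsilon/8}{7/8}<\frac\varepsilon2 .$$
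By Markov's inequality, $\Pr[\mathrm{err}(h)>\varepsilon]<1/2$. ∎

Take $\rho$ as in Lemma 1, so that $\gamma/2\le\rho\le1$ and the hypothesis of Theorem 1 reads $\eta\le\varepsilon\rho/8$. With $T=\lceil256/(\varepsilon^2\gamma^3)\rceil$, Lemma 1 gives
$$\rho C-N\le\sqrt{T/\gamma}\le\varepsilon\gamma T/16\le\varepsilon\rho T/8,$$
so Lemma 3 applies. Training takes at most $T^2$ evaluations of $K$, and evaluating the output takes at most $T$. Each evaluation is one inner product and one arccosine. This proves Theorem 1. ∎

**Remark.** Exact arccosines are unnecessary. It suffices to compute the sum defining $h_t$ by a fixed procedure with additive error at most $1/2$. Each mistake then raises the double sum in Lemma 2 by at most $2$. The resulting factor $\sqrt2$ fits in the gap between $\varepsilon\rho T/8$ and $\varepsilon\rho T/4$, both here and in Section 4.

## 4 The same algorithm tolerates more malicious noise

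The proof above summed a bounded function of the margins $y_t\,\mathbf{w}\cdot\mathbf{x}_t$ over all mistakes. That function had slope $\Theta(\sqrt{\log(1/\gamma)})$ at the origin. Lemma 2 also controls a steeper one.

**Theorem 2** *Let $\gamma<1/7$ and $T=\lceil4096/(\varepsilon^2\gamma^{10})\rceil$. Then $A_T$ learns $\gamma$-margin halfspaces to accuracy $1-\varepsilon$ under malicious noise of any rate $\eta\le\frac1{64}\varepsilon\gamma\log(1/\gamma)$.*

**Proof:** Let $k=\log(1/\gamma)>1$ and $\rho=k\gamma/8$. Then $\gamma/8\le\rho\le1$ and $\eta\le\varepsilon\rho/8$. Fix a run and write $a_t=y_t\,\mathbf{w}\cdot\mathbf{x}_t\in[-1,1]$.

We first bound the odd power sums of the $a_t$. The arcsine series, which converges absolutely on $[-1,1]$, gives
$$K(\mathbf{x},\mathbf{x}')=\frac2\pi\arcsin(\mathbf{x}\cdot\mathbf{x}')=\sum_{j\text{ odd}}c_j(\mathbf{x}\cdot\mathbf{x}')^j,\qquad c_{2m+1}=\frac2\pi\cdot\frac{\binom{2m}{m}}{4^m(2m+1)}.$$
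Since $\binom{2m}{m}\ge4^m/(2m+1)$, we have $c_j\ge2/(\pi j^2)\ge4^{-j}$. In terms of tensor powers, Lemma 2 says that
$$\sum_{j\text{ odd}}c_j\Big\|\sum_{t\in M}(y_t\mathbf{x}_t)^{\otimes j}\Big\|^2\le T .$$
So the $j$th tensor sum has norm at most $2^j\sqrt T$. Taking its inner product with the unit vector $\mathbf{w}^{\otimes j}$ gives
$$\Big|\sum_{t\in M}a_t^{\,j}\Big|\le2^j\sqrt T\qquad\text{for all odd }j.\tag{3}$$

Now consider the odd entire function
$$p(a)=\frac12\Big(a+\frac{\sin^2(ka)}{ka}\Big)=\sum_{j\text{ odd}}b_ja^j .$$
It has three properties.

- $|p|\le1$ on $[-1,1]$, because $\sin^2z\le|z|$ for real $z$.
- $p\ge\rho$ on $[\gamma,1]$. If $ka\le1$, then $\sin(ka)\ge ka/2$, so $p(a)\ge ka/8\ge\rho$. If $ka>1$, then $p(a)\ge1/(2k)\ge k\gamma/2$, because $k^2\gamma=k^2e^{-k}\le1$.
- $\sum_j2^j|b_j|\le\gamma^{-4}$. Replacing the Taylor coefficients of $\sin^2z=(1-\cos2z)/2$ by their absolute values gives $\sinh^2z$. Hence the sum is at most $1+\sinh^2(2k)/(4k)\le e^{4k}$.

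Combining these with (3),
$$\rho C-N\le\sum_{t\in M}p(a_t)\le\gamma^{-4}\sqrt T\le\varepsilon\gamma T/64\le\varepsilon\rho T/8 .$$
Lemma 3 finishes the proof. ∎

## 5 Conclusion

The noise tolerance in [12] follows from the Perceptron's second moment bound and the fact that a Gaussian can be shifted by $\sqrt{\log(1/\gamma)}$ at polynomial cost. Our argument does not settle the question from [12] of whether a single halfspace can serve as the hypothesis; see [7] for related results on proper learning. A large gap also remains between Theorem 2 and the information-theoretic limit $\varepsilon/(1+\varepsilon)$ on the noise rate [10].
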